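\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\title{Near-optimal Global Convergence of Alternating Gradient Descent-Ascent with Tapered Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On strongly convex-strongly concave (SCSC) games with condition number $\kappa$, alternating gradient descent-ascent (Alt-GDA) has local complexity $\bigo(\kappa)$, whereas its best published global complexity is $\bigo(\kappa^{3/2})$. We show that a choice of step sizes makes the local rate global, up to one logarithm. If each descent step is followed by $m$ ascent steps of geometrically decreasing size, the last iterate converges from every initialization within $\bigo(\kappa^{1+1/(4m)}\log(1/\epsilon))$ rounds. We prove a matching lower bound for every $m$. It covers all nonnegative step sizes and allows $m$ descent steps per round as well. With $m\approx\log\kappa$, Alt-GDA therefore needs $\bigo(\kappa)$ rounds and $\bigo(\kappa\log\kappa)$ gradient evaluations per digit of accuracy, and no repeated round of this form removes the logarithm. The method uses no momentum, extrapolation, averaging, randomization or negative steps.
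\end{abstract}

\section{INTRODUCTION}
Problems of the form $\min_x\max_y f(x,y)$ underlie zero-sum games, robust optimization and generative adversarial networks (GANs). The simplest way to attack them is gradient descent-ascent, in which the players move either simultaneously (Sim-GDA) or in turn (Alt-GDA). In GAN training they usually move in turn, and the maximizing player often takes several steps per turn \citep{goodfellow,arjovsky}.

\citet{zhang} gave a theoretical reason to alternate. On smooth SCSC games, Alt-GDA has local complexity $\bigo(\kappa)$, compared with $\Theta(\kappa^2)$ for Sim-GDA. (We omit the factor $\log(1/\epsilon)$ from complexities.) This matches the $\Omega(\kappa)$ lower bound for first-order methods \citep{azizian}. Their theorem, however, concerns the Jacobian at the equilibrium and applies only in an unspecified neighborhood of it. From an arbitrary initialization, the best published bound is the $\bigo(\kappa^{3/2})$ of \citet{lee}. The known routes to a global $\bigo(\kappa)$ rate bring in a further mechanism, such as extrapolation, negative momentum or negative step sizes. This leaves open how close one can get when each player only takes ordinary gradient steps in its own favor.

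\textbf{Our contributions.} We show that one can get within a logarithm, and we determine the trade-off between the number of steps per turn and the number of turns.
\begin{enumerate}
\item We prove that Alt-GDA with one descent step and $m$ geometrically decreasing ascent steps per round converges \emph{globally} in $\bigo(\kappa^{1+1/(4m)})$ rounds. Two ascent steps already give $\bigo(\kappa^{9/8})$. Repeatedly halving the ascent step gives $\bigo(\kappa)$ rounds and $\bigo(\kappa\log\kappa)$ gradient evaluations. The bound tracks the two players' condition numbers separately and does not require second derivatives.
\item We prove that the exponent $1+1/(4m)$ is optimal for every $m$, over all rounds of $m$ descent and $m$ ascent steps with nonnegative step sizes. The constants do not depend on $m$, so the best gradient complexity in this family is $\Theta(\kappa\log\kappa)$.
\end{enumerate}

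\section{PRELIMINARIES}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $z=(x,y)$. The letters $c,C$ denote positive universal constants that may change from line to line. They never depend on $m$, the dimension or the function. We write $A\lesssim B$ for $A\le CB$.

\subsection{Two-player Minimax Games}
We consider $\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}f(x,y)$ under the following assumption.
\begin{assumption}\label{ass}
The function $f$ is continuously differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The gradient $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The gradient $\nabla_yf$ is $L_y$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$.
\end{assumption}
Such a game has a unique equilibrium $z^*$. As in \citet{lee}, let
\[
\kappa_x=L_x/\mu_x,\qquad \kappa_y=L_y/\mu_y,\qquad \kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}.
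\]
All three are at most $\kappa=L/\mu$, where $L=\max\{L_x,L_y,L_{xy}\}$ and $\mu=\min\{\mu_x,\mu_y\}$. We use the norm $|z|_\mu^2=\mu_x|x|^2+\mu_y|y|^2$. Let $\mathcal F(\mu,L)$ be the class with $\mu_x=\mu_y=\mu$ and $L_x=L_y=L_{xy}=L$, in all dimensions.

\subsection{Alt-GDA with Several Steps per Turn}
An \emph{$m$-step schedule} is a list of step sizes $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\ge0$. A \emph{round} takes $z_t$ to $z_{t+1}$ by performing
\begin{equation}\label{eq:alg}
\begin{aligned}
x&\leftarrow x-\alpha_i\nabla_xf(x,y)&&\text{for }i=1,\dots,m,\quad\text{and then}\\
y&\leftarrow y+\beta_i\nabla_yf(x,y)&&\text{for }i=1,\dots,m.
\end{aligned}
\end{equation}
Every gradient is taken at the current point, and steps of size zero are skipped. This is Alt-GDA with a periodic nonnegative step-size schedule. The case $m=1$ is Alt-GDA with constant step sizes. The worst-case global rate of a schedule is
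\[
\rho(\alpha,\beta)=\sup_{f\in\mathcal F(\mu,L),\ z_0}\ \limsup_{t\to\infty}|z_t-z^*|^{1/t}.
\]
Its round complexity is $1/(1-\rho)$, or $\infty$ if $\rho\ge1$. Its gradient complexity is the round complexity times the number of nonzero steps in a round.

\subsection{Revisiting Alt-GDA with Constant Step Sizes}
We recall two results for comparison. Our proofs use neither.
\begin{theorem}[{\citealp[Theorem 5 and Corollary 1]{zhang}}]\label{thm:local}
Let $f\in C^2$ satisfy Assumption~\ref{ass}, and let $m=1$ and $\alpha_1=\beta_1=\frac1{2L}$. The Jacobian of a round at $z^*$ has spectral radius at most $1-\frac1{2\kappa}$. Hence the local complexity is $\bigo(\kappa)$.
\end{theorem}
\begin{theorem}[{\citealp[Corollary 4.2]{lee}}]\label{thm:lee}
Let $f$ be twice differentiable and satisfy Assumption~\ref{ass}. With $m=1$ and suitable step sizes, the global complexity is $\bigo(\kappa_x+\kappa_y+\kappa_{xy}(\sqrt{\kappa_x}+\sqrt{\kappa_y}))$.
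\end{theorem}

\section{NEAR-OPTIMAL GLOBAL CONVERGENCE IN THE SCSC SETTING}
We keep a single descent step and split the ascent step into $m$ decreasing pieces. Given $\nu>0$ and $r\in(0,\frac12]$, the \emph{tapered schedule} is
\begin{equation}\label{eq:taper}
\alpha_1=\frac{\nu}{\mu_x},\qquad \alpha_2=\dots=\alpha_m=0,\qquad
\beta_i=\frac{\nu\theta_i}{\mu_y},\qquad \theta_i=\frac{r^{i-1}}{1+r+\dots+r^{m-1}}.
\end{equation}
The intuition is as follows. A player does not observe curvature that lies inside the last step of its turn, because its opponent moves before it evaluates another gradient. A non-quadratic function can hide curvature there and use it to sustain a rotation. Under \eqref{eq:taper}, curvature met in one ascent step is observed by the next step, whose weight is smaller only by a factor $r$. Only the last and shortest step goes unobserved. It turns out to be enough that one of the two players does this.

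\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ with the following property. Let $f$ satisfy Assumption~\ref{ass}, let $m\ge1$ and $r\in(0,\frac12]$, and suppose that
\[
0<\nu\le\frac{c}{\kappa_x+\kappa_y+\chi\kappa_{xy}},\qquad\text{where }\chi=\max\big\{r^{-1/2},\ (\kappa_yr^{2m-2})^{1/4}\big\}.
\]
Then Alt-GDA with the schedule \eqref{eq:taper} satisfies, for every $z_0$ and every $t\ge0$,
\[
|z_t-z^*|_\mu\le Ce^{-c\nu t}\,|z_0-z^*|_\mu .
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, treats the whole trajectory at once. It compares tangent planes collected at all pairs of times, and it estimates the slow and fast oscillations of the iterates separately.

Choosing $r=\frac12\kappa_y^{-1/(2m)}$ gives $\chi=\sqrt2\,\kappa_y^{1/(4m)}$. Choosing $r=\frac12$ and $4^{m-1}\ge\kappa_y$ gives $\chi=\sqrt2$. With the largest admissible $\nu$ we obtain the following.

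\begin{cor}\label{cor:upper}
From any initialization, tapered Alt-GDA reaches $|z_t-z^*|_\mu\le\epsilon|z_0-z^*|_\mu$, for $\epsilon\le\frac12$, within
\begin{enumerate}
\item[(a)] $\bigo\big((\kappa_x+\kappa_y+\kappa_{xy}\kappa_y^{1/(4m)})\log\frac1\epsilon\big)$ rounds, for any $m\ge1$ and $r=\frac12\kappa_y^{-1/(2m)}$;
\item[(b)] $\bigo\big((\kappa_x+\kappa_y+\kappa_{xy})\log\frac1\epsilon\big)$ rounds, for $m=1+\lceil\log_4\kappa_y\rceil$ and $r=\frac12$.
\end{enumerate}
In case (b) it evaluates $\nabla_xf$ at most $\bigo(\kappa\log\frac1\epsilon)$ times and $\nabla_yf$ at most $\bigo(\kappa\log(2\kappa_y)\log\frac1\epsilon)$ times.
\end{cor}

Part (b) is the global counterpart of Theorem~\ref{thm:local}. Each player's total step size per round is of order $1/L$ on $\mathcal F(\mu,L)$, and the number of rounds is $\bigo(\kappa)$.

\begin{rem}
The players can exchange roles, so the tapering can be given to the better-conditioned one. For $m=1$, the pairs $(x_{t+1},y_t)$ follow the exchanged scheme. Constant-step Alt-GDA thus has complexity $\bigo(\kappa_x+\kappa_y+\kappa_{xy}\min\{\kappa_x,\kappa_y\}^{1/4})$, which also improves Theorem~\ref{thm:lee}.
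\end{rem}

\section{A MATCHING LOWER BOUND FOR EVERY NUMBER OF STEPS}
One might hope to do better with non-geometric steps, occasional long steps, different time scales for the players, or several descent steps. None of these improves the order of the complexity.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that, for all $\kappa=L/\mu\ge1$, all $m\ge1$ and all $m$-step schedules,
\[
\rho(\alpha,\beta)\ge1-C\kappa^{-1-1/(4m)} .
\]
The bound is witnessed by a $C^\infty$ function with $d_x,d_y\le2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If one player's total step size is $\bigo(\kappa^{-1/(4m)}/L)$, a quadratic forces slow convergence. For larger steps, we build a game on which the iterates travel around a regular polygon forever. Combining the two theorems with the inequality $m\kappa^{1/(4m)}\ge\frac14\log\kappa$ settles the complexity of the family \eqref{eq:alg}.

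\begin{cor}
For $\kappa\ge2$, the best round complexity of an $m$-step schedule on $\mathcal F(\mu,L)$ is $\Theta(\kappa^{1+1/(4m)})$, uniformly in $m$. The best gradient complexity over all $m$ and all $m$-step schedules is $\Theta(\kappa\log\kappa)$.
\end{cor}

For the second claim, apply Theorem~\ref{thm:lower} with $m$ equal to the larger of the two players' numbers of nonzero steps. Thus, within this family, passing from the local guarantee of Theorem~\ref{thm:local} to a global one costs exactly a factor of order $\log\kappa$.

\section{RELATED WORK}
The closest works are \citet{zhang} and \citet{lee}. Besides Theorem~\ref{thm:local}, the former gave numerical certificates of a global $\bigo(\kappa)$ rate when the coupling is bilinear. The latter proved Theorem~\ref{thm:lee} and conjectured that non-quadratic functions prevent a global $\bigo(\kappa)$ rate with constant step sizes. Our results for $m=1$ confirm this separation and show that $3/2$ is not the right exponent. \citet{nouiehed} analyzed several ascent steps per descent step in nonconvex games, where the inner loop approximately solves the maximization. Our inner loop does not do so: its total step size is at most $c/L_y$.

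A global $\bigo(\kappa)$ rate is known for extra-gradient and optimistic methods \citep{mokhtari}, for alternation with extrapolation \citep{lee}, for GDA with randomized and partly negative step sizes \citep{slingshot}, and for alternation with negative momentum \citep{negmom}. We do not improve on the gradient counts of these methods. Our point is that their additional mechanisms save only a logarithm on SCSC games. Step-size schedules are also known to accelerate convex minimization \citep{silver}, there by means of long steps.

Our proofs borrow several ideas. The energy $|z|^2-f(z)$ is the quantity that \citet{bailey} showed to be conserved in bilinear games. Convexity inequalities at mixed points $(x_s,y_t)$ are used by \citet{lee}, \citet{slingshot} and \citet{negmom}. Combining a frequency-domain estimate with a homotopy is the method of integral quadratic constraints \citep{megretski}, brought to optimization by \citet{lessard}. Cycles on roots of unity were used by \citet{goujaud} to rule out acceleration of the heavy-ball method. Lemma~\ref{lem:interp} is a sufficient condition for smooth interpolation in the spirit of \citet{taylor} and of the convex-concave conditions of \citet{krivchenko}.

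\section{CONCLUSION}
Tapering one player's step sizes makes Alt-GDA globally near-optimal on SCSC games. With $m$ steps per turn the optimal round complexity is $\Theta(\kappa^{1+1/(4m)})$, and the optimal gradient complexity over all $m$ is $\Theta(\kappa\log\kappa)$. We have not optimized the universal constants, and those in our proofs are far from practical. The lower bound concerns a fixed round that is repeated. It leaves open whether nonnegative step sizes that vary between rounds, possibly randomly or adaptively, can remove the logarithm.

\begin{thebibliography}{99}
\bibitem[Altschuler and Parrilo(2025)]{silver} J.~Altschuler and P.~Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{Journal of the ACM}, 2025.
\bibitem[Arjovsky et~al.(2017)]{arjovsky} M.~Arjovsky, S.~Chintala, and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
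\bibitem[Azizian et~al.(2020)]{azizian} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel. Accelerating smooth games by manipulating spectral shapes. \emph{AISTATS}, 2020.
\bibitem[Bailey et~al.(2020)]{bailey} J.~Bailey, G.~Gidel, and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. \emph{COLT}, 2020.
\bibitem[Goodfellow et~al.(2014)]{goodfellow} I.~Goodfellow et~al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem[Goujaud et~al.(2023)]{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem[Krivchenko et~al.(2026)]{krivchenko} V.~Krivchenko, A.~Gasnikov, and D.~Kovalev. Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem. arXiv:2608.11412, 2026.
\bibitem[Lee et~al.(2024)]{lee} J.~Lee, H.~Cho, and C.~Yun. Fundamental benefit of alternating updates in minimax optimization. \emph{ICML}, 2024.
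\bibitem[Lessard et~al.(2016)]{lessard} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 2016.
\bibitem[Megretski and Rantzer(1997)]{megretski} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Transactions on Automatic Control}, 1997.
\bibitem[Mokhtari et~al.(2020)]{mokhtari} A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. \emph{AISTATS}, 2020.
\bibitem[Nouiehed et~al.(2019)]{nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.
\bibitem[Shugart and Altschuler(2025)]{slingshot} H.~Shugart and J.~Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
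\bibitem[Shugart et~al.(2026)]{negmom} H.~Shugart, S.~Wang, and J.~Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.
\bibitem[Taylor et~al.(2017)]{taylor} A.~Taylor, J.~Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 2017.
\bibitem[Zhang et~al.(2022)]{zhang} G.~Zhang, Y.~Wang, L.~Lessard, and R.~Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. \emph{AISTATS}, 2022. arXiv:2102.09468.
\end{thebibliography}

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Normalization.} Replace $f$ by $f(x^*+\sqrt{\nu/\mu_x}\,x,\ y^*+\sqrt{\nu/\mu_y}\,y)-f(z^*)$. Now $z^*=0$, $f(0)=0$, the descent step size is $1$, and the ascent step sizes are $\theta_1,\dots,\theta_m$. The Euclidean norm in the new variables is a multiple of $|\cdot|_\mu$. The new function is $\nu$-strongly convex and $\nu$-strongly concave, with Lipschitz constants
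\[
\ell_x=\nu\kappa_x,\qquad \ell_y=\nu\kappa_y,\qquad \omega=\nu\kappa_{xy}.
\]
Let $\delta\in(0,\frac14]$ be a small universal constant, fixed at the end. Until then, no constant $C$ depends on $\delta$. Take $c\le\delta^2$ in the hypothesis and put $\lambda=\delta/\chi$. Since $\theta_m\le r^{m-1}$,
\begin{equation}\label{eq:params}
\ell_x,\ell_y,\omega\le\delta^2,\qquad \omega\le\delta\lambda,\qquad \lambda^2\le\delta^2r,\qquad \theta_m\sqrt{\kappa_y}\,\lambda^2\le\delta^2 .
\end{equation}
In particular $|\nabla f(z)|\le2\delta^2|z|$ and $|f(z)|\le\delta^2|z|^2$.

The main work is the following estimate. Its hypothesis will be removed afterwards.
\begin{prop}\label{prop:apriori}
If $\delta$ is small enough, every trajectory that tends to $0$ geometrically, at any rate, satisfies $\sup_t|z_t|\le C_0|z_0|$ and $\sum_t|z_t|^2\le C_0|z_0|^2/\nu$, where $C_0$ is universal.
\end{prop}

Fix such a trajectory and set $z_t=0$ for $t<0$. Sums run over $\Z$ unless indicated, and geometric decay makes the sums over time absolutely convergent. For a sequence $u$, write $\Delta u_t=u_t-u_{t-1}$, $\|u\|^2=\sum_t|u_t|^2$ and $\|u\|_1=\sum_t|u_t|$. Put
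\[
B=|z_0|\sup_t|z_t|\ \ge|z_0|^2 .
\]

\textbf{Step 1: gaps between tangent planes.} For $t\in\Z$, let $a_t$ be the affine function tangent to $f(\cdot,y_t)$ at $x_t$, and let $p_t$ be its gradient. For $t\ge1$, let $b_t$ be the $\theta$-weighted average of the tangent planes of $f(x_t,\cdot)$ at the $m$ points queried on the way from $y_{t-1}$ to $y_t$. For $t\le0$, let $b_t$ be the tangent plane of $f(x_t,\cdot)$ at $y_t$. Let $q_t$ be the gradient of $b_t$. Then $a_t=b_t=0$ for $t<0$, and
\begin{equation}\label{eq:slopes}
p_t=-\Delta x_{t+1}\quad(t\ne-1),\qquad q_t=\Delta y_t\quad(t\ne0).
\end{equation}
At the two exceptional indices, the two sides differ by at most $2|z_0|$.

Convexity and concavity give $a_t(x_s)\le f(x_s,y_t)\le b_s(y_t)$. Define
\[
\sigma(s,t)=b_s(y_t)-a_t(x_s)\ge0,\qquad S(j)=\sum_t\sigma(t+j,t),\qquad S=\sup_{j\in\Z}S(j).
\]
Expanding the affine functions at $0$ gives
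\begin{equation}\label{eq:expand}
S(j)=S_\infty+\sum_t\ip{q_t}{y_{t-j}}-\sum_t\ip{p_t}{x_{t+j}},\qquad S_\infty=\sum_t\big(b_t(0)-a_t(0)\big).
\end{equation}
Hence $S<\infty$, and $S(j)\to S_\infty$ as $j\to\infty$. Moreover $b_t(0)\ge f(x_t,0)\ge\frac\nu2|x_t|^2$ and $a_t(0)\le f(0,y_t)\le-\frac\nu2|y_t|^2$. Therefore
\begin{equation}\label{eq:coercive}
\tfrac\nu2\|z\|^2\le S_\infty\le S .
\end{equation}
Our goal is to show $S\lesssim B$. Let
\[
R(j)=\sum_t\big(\ip{y_t}{y_{t-j}}-\ip{x_t}{x_{t-j}}\big),\qquad T(j)=R(j)-R(j-1).
\]
Substituting \eqref{eq:slopes} in \eqref{eq:expand} yields
\begin{equation}\label{eq:ST}
|S(j)-S_\infty-T(j)|\le CB .
\end{equation}
Since $R$ is even, $T(1-j)=-T(j)$, so $S(j)+S(1-j)\le2S_\infty+CB$. Both $S(j)$ and $S_\infty$ lie in $[0,S]$. We conclude that
\begin{equation}\label{eq:S}
S\le2S_\infty+CB,\qquad \sup_j|T(j)|\le S+CB .
\end{equation}
By \eqref{eq:ST} with $j=0$, it remains to bound $|T(0)|$ and $S(0)$ by small multiples of $S$, up to $CB$.

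\textbf{Step 2: fast oscillations are small.} Fix a smooth even function $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k$ be the real sequence whose Fourier series on $[-\pi,\pi]$ is $\psi(\xi/\lambda)$. Explicitly, $k_j=\lambda\check\psi(\lambda j)$, where the inverse Fourier transform $\check\psi$ is a Schwartz function. The mean value theorem gives
\begin{equation}\label{eq:kernel}
\sum_jk_j=1,\qquad \|k\|_1\lesssim1,\qquad\|\Delta k\|_1\lesssim\lambda,\qquad\|\Delta^2k\|_1\lesssim\lambda^2 .
\end{equation}
Write $u^L=k*u$ and $u^H=u-u^L$. The Fourier series of $u^H$ vanishes for $|\xi|\le\lambda$, and $|1-e^{\ii\xi}|\ge\lambda/2$ for $\lambda\le|\xi|\le\pi$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\|u^H\|\le\|u\|,\qquad \|u^H\|\le\tfrac2\lambda\|\Delta u^H\| .
\end{equation}

\begin{lemma}\label{lem:high}
$\|\Delta x^H\|+\|\Delta y^H\|\lesssim\delta\sqrt S+|z_0|$.
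\end{lemma}
\begin{proof}
Let $\pi$ be a probability distribution on $\Z$, and put $\bar y=\pi*y$ and $\bar p=\pi*p$. By concavity in $y$, the function
\[
F_t=f(\cdot,\bar y_t)-\sum_j\pi_ja_{t-j}
\]
is nonnegative. Its gradient is $\ell_x$-Lipschitz, so $|\nabla F_t|^2\le2\ell_xF_t$ everywhere. Since $f(x_t,\bar y_t)\le b_t(\bar y_t)$ and $b_t$ is affine, $F_t(x_t)\le\sum_j\pi_j\sigma(t,t-j)$. Summing over $t$,
\begin{equation}\label{eq:jensen}
\sum_t|\nabla_xf(x_t,\bar y_t)-\bar p_t|^2\le2\delta^2S .
\end{equation}
The kernel of $u\mapsto u^H$ has sum zero. It therefore equals $A(\pi-\pi')$ for two probability distributions $\pi,\pi'$ and a number $0<A\lesssim1$. Apply \eqref{eq:jensen} to both distributions. As $\nabla_xf$ is $\omega$-Lipschitz in $y$,
\[
\|p^H\|\le\omega\|y^H\|+C\delta\sqrt S .
\]
The same argument applies to the nonnegative function $\sum_j\pi_jb_{t-j}-f((\pi*x)_t,\cdot)$, whose value at $y_t$ is at most $\sum_j\pi_j\sigma(t-j,t)$. It gives $\|q^H\|\le\omega\|x^H\|+C\delta\sqrt S$.

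Let $W=\|\Delta x^H\|+\|\Delta y^H\|$. By \eqref{eq:slopes}, \eqref{eq:parseval} and $\omega\le\delta\lambda$, we get $W\le2\delta W+C\delta\sqrt S+C|z_0|$. Finally, $2\delta\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:T}
$|T(0)|\lesssim\delta S+B$.
\end{lemma}
\begin{proof}
Expanding the differences gives
\[
\sum_t\big(\ip{\Delta y_t}{\Delta y_{t-j}}-\ip{\Delta x_t}{\Delta x_{t-j}}\big)=T(j)-T(j+1).
\]
For $j=0$ this reads $\|\Delta y\|^2-\|\Delta x\|^2=2T(0)$. Let $k'=2k-k*k$. By Parseval's identity, $\|u\|^2=\|u^H\|^2+\sum_jk'_j\sum_t\ip{u_t}{u_{t-j}}$. Apply this to $\Delta y$ and $\Delta x$, subtract, and sum by parts:
\[
2T(0)=\|\Delta y^H\|^2-\|\Delta x^H\|^2+\sum_j(\Delta k')_j\,T(j).
\]
By \eqref{eq:kernel}, $\|\Delta k'\|_1\lesssim\lambda\le\delta$. The claim follows from Lemma~\ref{lem:high} and \eqref{eq:S}.
\end{proof}

\textbf{Step 3: tapering makes the diagonal gap small.}
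\begin{lemma}\label{lem:diag}
If $\delta$ is small enough, then $S(0)\le S/8+B$.
\end{lemma}
\begin{proof}
Let $Q_t=b_t-f(x_t,\cdot)\ge0$. We have $\sigma(t,t)=Q_t(y_t)$, which is zero for $t\le0$. We also have $Q_t(y_s)\le\sigma(t,s)$. Thus
\begin{equation}\label{eq:Q}
S(0)=\sum_{t\ge1}Q_t(y_t),\qquad \sum_{t\ge1}Q_t(y_{t+j})\le S\quad\text{for all }j\in\Z .
\end{equation}

\emph{One ascent turn.} Fix $t\ge1$ and let $G=-f(x_t,\cdot)$. The turn visits $u_1=y_{t-1},\dots,u_{m+1}=y_t$, where $u_{i+1}=u_i-\theta_ig_i$ and $g_i=\nabla G(u_i)$. For $i\le m+1$ let $D_i(y)=G(y)-G(u_i)-\ip{g_i}{y-u_i}\ge0$, so that $Q_t=\sum_{i\le m}\theta_iD_i$. For $i\le m$ put
\[
e_i=g_{i+1}-g_i,\qquad E_i=\ip{e_i}{u_{i+1}-u_i}=D_i(u_{i+1})+D_{i+1}(u_i),\qquad E=\sum_{i\le m}E_i .
\]
The function $D_i-D_{i+1}$ is affine:
\begin{equation}\label{eq:three}
D_i(y)-D_{i+1}(y)=D_i(u_{i+1})+\ip{e_i}{y-u_{i+1}},\qquad 0\le D_i(u_{i+1})\le E_i .
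\end{equation}
Cocoercivity of $\nabla G$ gives $|e_i|^2\le\ell_yE_i\le\delta^2E$. Hence $|g_i-g_j|\le|i-j|\delta\sqrt E$. Since $-\ip{e_i}{g_i}=E_i/\theta_i$, it follows that
\begin{equation}\label{eq:inner}
\big|\ip{e_i}{-g_j}-E_i/\theta_i\big|\le|i-j|\,\delta^2E .
\end{equation}
As $r\le\frac12$, we have $\sum_{j>i}\theta_j\le\theta_i$ and $\sum_{j>i}(j-i)\theta_j\le2\theta_i$. Writing $y_t-u_{i+1}=-\sum_{j>i}\theta_jg_j$ and using \eqref{eq:inner},
\begin{equation}\label{eq:tail}
-2\theta_i\delta^2E\le\ip{e_i}{y_t-u_{i+1}}\le E_i+2\theta_i\delta^2E .
\end{equation}
Telescoping \eqref{eq:three} at $y=y_t$, where $D_{m+1}(y_t)=0$, gives $D_i(y_t)\le(2+2\delta^2)E$ for every $i$. Therefore
\begin{equation}\label{eq:Qup}
Q_t(y_t)\le3E .
\end{equation}

We next bound $Q_t$ from below at a later iterate. Let $\bar e=\sum_i\theta_ie_i$. Since $\Delta y_t=-\sum_j\theta_jg_j$ and $\sum_{i,j}\theta_i\theta_j|i-j|\le4$, inequality \eqref{eq:inner} gives $\ip{\bar e}{\Delta y_t}\ge(1-4\delta^2)E$. By \eqref{eq:three} and \eqref{eq:tail}, every $y$ satisfies
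\[
Q_t(y)\ge\sum_i\theta_i\big(D_i(y)-D_{i+1}(y)\big)\ge\ip{\bar e}{y-y_t}-2\delta^2E .
\]
Take $y=y_{t+K}$ with $K=100$, and use $y_{t+K}-y_t=K\Delta y_t+\sum_{j=1}^K(K+1-j)\Delta^2y_{t+j}$. As $\delta\le\frac14$,
\begin{equation}\label{eq:Qlow}
50E\le Q_t(y_{t+K})+K\sum_{j=1}^K\big|\ip{\bar e}{\Delta^2y_{t+j}}\big| .
\end{equation}

\emph{Summing over turns.} Mark the quantities of turn $t$ by a superscript, and put $\mathcal E=\sum_{t\ge1}E^t<\infty$. Fix $j$. We split $y=y^H+y^L$ and $\bar e^t=\tilde e^t+\theta_me^t_m$, where $\tilde e^t=\sum_{i<m}\theta_ie_i^t$. This produces three terms.

First, $|\bar e^t|\le\delta\sqrt{E^t}$. By Cauchy--Schwarz and Lemma~\ref{lem:high},
\[
\sum_{t\ge1}\big|\ip{\bar e^t}{\Delta^2y^H_{t+j}}\big|\le2\delta\sqrt{\mathcal E}\,\|\Delta y^H\|\lesssim\delta(\mathcal E+S+B).
\]

Second, $\tilde e^t$ is the gradient of the affine function $\phi_t=\sum_{i<m}\theta_i(D^t_i-D^t_{i+1})$. Because $\theta_i=\theta_{i+1}/r$, we have $-Q_t/r\le\phi_t\le Q_t$. The coefficients of $\Delta^2k$ sum to zero, so $\ip{\tilde e^t}{\Delta^2y^L_{t+j}}=\sum_l(\Delta^2k)_l\,\phi_t(y_{t+j-l})$. By \eqref{eq:Q}, \eqref{eq:kernel} and \eqref{eq:params},
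\[
\sum_{t\ge1}\big|\ip{\tilde e^t}{\Delta^2y^L_{t+j}}\big|\le\|\Delta^2k\|_1\,\frac Sr\lesssim\delta^2S .
\]

Third, $|e_m^t|^2\le\ell_yE^t$, and \eqref{eq:coercive} gives $\|\Delta^2y^L\|\lesssim\lambda^2\|y\|\lesssim\lambda^2\sqrt{S/\nu}$. As $\ell_y/\nu=\kappa_y$,
\[
\sum_{t\ge1}\big|\ip{\theta_me_m^t}{\Delta^2y^L_{t+j}}\big|\lesssim\theta_m\sqrt{\kappa_y}\,\lambda^2\sqrt{\mathcal ES}\le\delta^2\sqrt{\mathcal ES}.
\]

Summing \eqref{eq:Qlow} over $t\ge1$ now gives $50\mathcal E\le S+C\delta(\mathcal E+S+B)$. If $C\delta\le1$, then $49\mathcal E\le2S+B$. By \eqref{eq:Q} and \eqref{eq:Qup}, $S(0)\le3\mathcal E\le S/8+B$.
\end{proof}

\textbf{Step 4: proof of Proposition~\ref{prop:apriori}.} Combining \eqref{eq:ST}, \eqref{eq:S} and Lemmas~\ref{lem:T} and~\ref{lem:diag},
\[
S\le2S(0)+2|T(0)|+CB\le(\tfrac14+C\delta)S+CB .
\]
Fix $\delta$ so small that Lemma~\ref{lem:diag} holds and $C\delta\le\frac14$ here. Then $S\lesssim B$.

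For $t\ge0$, \eqref{eq:slopes} gives
\begin{align*}
|x_{t+1}|^2-|x_t|^2&=2a_t(0)-a_t(x_t)-a_t(x_{t+1}),\\
|y_{t+1}|^2-|y_t|^2&=b_{t+1}(y_t)+b_{t+1}(y_{t+1})-2b_{t+1}(0).
\end{align*}
Add these, and use $a_t(0)\le0\le b_{t+1}(0)$ and $a_t(x_t)=f(z_t)$:
\[
|z_{t+1}|^2-f(z_{t+1})\le|z_t|^2-f(z_t)+\sigma(t+1,t)+\sigma(t+1,t+1).
\]
Summing over time and using $|f(z)|\le\delta^2|z|^2$, we obtain $\sup_t|z_t|^2\lesssim|z_0|^2+S\lesssim|z_0|\sup_t|z_t|$. Thus $\sup_t|z_t|\lesssim|z_0|$ and $S\lesssim|z_0|^2$. Together with \eqref{eq:coercive}, this proves the proposition. \qed

\textbf{Step 5: removing the decay hypothesis.} For $\tau\in[0,1]$, let
\[
f_\tau=\tau f+(1-\tau)\tfrac\nu2(|x|^2-|y|^2).
\]
Every $f_\tau$ satisfies the normalized assumptions with the same constants. Let $\Phi_\tau$ be its round map, and put
\[
n=\lceil4C_0^3/\nu\rceil,\qquad\Gamma(\tau)=\sup_{z\ne0}|\Phi^n_\tau(z)|/|z| .
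\]
Each gradient step fixes $0$ and is Lipschitz in $z$, uniformly in $\tau$. Its output changes by at most $C|\tau-\tau'||z|$ when $\tau$ is replaced by $\tau'$. As $\Phi_\tau^n$ is a composition of finitely many steps, $\Gamma$ is continuous. Also $\Gamma(0)<1$, since $\Phi_0$ multiplies $x$ by $1-\nu$ and $y$ by $\prod_i(1-\nu\theta_i)$.

Suppose $\Gamma(\tau)<1$. Then all trajectories of $\Phi_\tau$ decay geometrically, so Proposition~\ref{prop:apriori} applies from every starting point. In particular $|z_n|\le C_0|z_s|$ for $s<n$, and
\[
n|z_n|^2\le C_0^2\sum_{s<n}|z_s|^2\le C_0^3|z_0|^2/\nu .
\]
Hence $\Gamma(\tau)\le\frac12$. The continuous function $\Gamma$ therefore takes no value in $(\frac12,1)$, and so $\Gamma(1)\le\frac12$. It follows that $|z_t|\le C_02^{-\lfloor t/n\rfloor}|z_0|$ for $f$ itself. Since $n\lesssim1/\nu$, Theorem~\ref{thm:upper} follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

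We first show how to glue affine pieces into a smooth convex-concave function. We then construct a cycle, and finally treat an arbitrary schedule. The notation is independent of Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:interp}
Let $A_n(x,y)=u_n(x)+v_n(y)$ be finitely many affine functions, with gradients $(p_n,q_n)$ satisfying $|p_n|,|q_n|\le G$. Let $X_n,Y_n$ be nonempty bounded sets, and let $\Lambda>0$. Suppose that
\begin{equation}\label{eq:margin}
A_j-A_l\ge4G^2/\Lambda\quad\text{on }X_j\times Y_l,\qquad\text{for all }j\ne l .
\end{equation}
Then there is a convex-concave function $\varphi$ with $\Lambda$-Lipschitz gradient such that $\nabla\varphi=(p_n,q_n)$ on $X_n\times Y_n$ for every $n$.
\end{lemma}
\begin{proof}
By \eqref{eq:margin}, there is a matrix $M$ with zero diagonal such that, for $j\ne l$,
\begin{equation}\label{eq:M}
\sup_{Y_l}(v_l-v_j)+2G^2/\Lambda\le M_{lj}\le\inf_{X_j}(u_j-u_l)-2G^2/\Lambda .
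\end{equation}
For probability vectors $\pi,\sigma$, write $p=\sum_n\pi_np_n$ and $q=\sum_n\sigma_nq_n$. Define
\[
\varphi(x,y)=\max_\pi\min_\sigma\Big\{\sum_n\pi_nu_n(x)+\sum_n\sigma_nv_n(y)+\pi^\top M\sigma-\frac{|p|^2}{2\Lambda}+\frac{|q|^2}{2\Lambda}\Big\}.
\]
The expression in braces is concave in $\pi$ and convex in $\sigma$. It therefore has a saddle point, and the maximum and minimum commute. Thus $\varphi$ is a maximum of affine functions of $x$ and a minimum of affine functions of $y$. At any saddle point, $p$ is a subgradient of $\varphi(\cdot,y)$ at $x$, and $q$ is a supergradient of $\varphi(x,\cdot)$ at $y$.

Add the first-order optimality conditions for saddle points at $(x,y)$ and at $(x',y')$. The terms involving $M$ cancel, leaving
\[
|p-p'|^2+|q-q'|^2\le\Lambda\big(\ip{x-x'}{p-p'}-\ip{y-y'}{q-q'}\big).
\]
So $(p,q)$ is a single-valued $\Lambda$-Lipschitz function of $(x,y)$. A convex function with a continuous selection of subgradients is differentiable, hence $\nabla\varphi=(p,q)$.

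Finally, let $(x,y)\in X_n\times Y_n$. By \eqref{eq:M}, for every $l$,
\begin{align*}
u_l(x)+M_{ln}-\ip{p_n}{p_l}/\Lambda&\le u_n(x)-|p_n|^2/\Lambda,\\
v_l(y)+M_{nl}+\ip{q_n}{q_l}/\Lambda&\ge v_n(y)+|q_n|^2/\Lambda .
\end{align*}
These are the optimality conditions for $\pi$ and $\sigma$ both being the point mass at $n$.
\end{proof}

\begin{prop}\label{prop:cycle}
Consider an $m$-step schedule with $\sum_i\alpha_i=\sum_i\beta_i=1$. Let $N\ge3$, $b=2\sin(\pi/N)$, $0<\Lambda\le1$ and $0<\nu\le\Lambda(b/100)^{4m}$. Identify $\R^2$ with $\mathbb C$. There is a $C^\infty$ convex-concave function $\varphi$ with $\Lambda$-Lipschitz gradient such that \eqref{eq:alg} has a nonconstant periodic orbit on
\[
g(x,y)=\tfrac\nu2(|x|^2-|y|^2)-b\ip{x}{\ii y}+\varphi(x,y).
\]
\end{prop}
\begin{proof}
Set
\[
\varepsilon=\tfrac1{100},\qquad\gamma=1-\cos(2\pi/N)=b^2/2,\qquad r=\varepsilon\gamma\le2\varepsilon,\qquad s=\Lambda r^{2m}.
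\]
The hypothesis on $\nu$ implies $\nu\le\varepsilon s$, because $\varepsilon^{2m-1}\le4^{-m}$.

Let $w_n=e^{\ii\pi n/N}$, with indices modulo $2N$. Distinct $w_n$ whose indices have the same parity have inner product at most $1-\gamma$. The orbit starts at $(w_0,w_1)$. In turn $n$, one player will move from $w_{n-1}$ to $w_{n+1}$ while the other rests at $w_n$. The mover is $x$ for odd $n$ and $y$ for even $n$. Let $\theta_1,\dots,\theta_m$ be the mover's step sizes. Since $b\,\ii w_n=w_{n+1}-w_{n-1}$, its positions obey
\begin{equation}\label{eq:turn}
u_1=w_{n-1},\qquad u_{j+1}=u_j+\theta_j(w_{n+1}-w_{n-1}-\nu u_j-\xi_j),
\end{equation}
where $\xi_j$ is the value of $\nabla_x\varphi$ (odd $n$) or $-\nabla_y\varphi$ (even $n$) at the $j$th query. We first prescribe the $\xi_j$ and then construct $\varphi$.

\emph{A step followed by little weight.} Let $T_j=\sum_{l\ge j}\theta_l$, so that $T_1=1$ and $T_{m+1}=0$. Let $i$ be the first index with $T_{i+1}\le rT_i$. Then $T_i\ge r^{m-1}$. The number $K_n=s/(\gamma T_i)$ satisfies $K_n\le\varepsilon\Lambda r^m$, and
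\begin{equation}\label{eq:K}
K_n\le\varepsilon,\qquad K_n^2\le\varepsilon^2\Lambda s,\qquad T_{i+1}K_n\le\varepsilon s .
\end{equation}
We prescribe $\xi_j=K_nw_{n+1}$ for $j>i$, and $\xi_j=\zeta_n$ for $j\le i$, where $\zeta_n$ is chosen next.

\emph{Closing the turn.} Let $\bar u_j=T_jw_{n-1}+(1-T_j)w_{n+1}$ and $d_j=u_j-\bar u_j$. By \eqref{eq:turn}, $d_1=0$ and $d_{j+1}=(1-\nu\theta_j)d_j-\theta_j(\nu\bar u_j+\xi_j)$. Hence
\[
d_{m+1}=-\sum_j\theta_jc_j(\nu\bar u_j+\xi_j),\qquad c_j=\prod_{l>j}(1-\nu\theta_l)\in[1-\nu,1].
\]
In this sum, the coefficient of $\zeta_n$ is at least $(1-\nu)(1-r)\ge\frac12$. The other terms have total norm at most $\nu+T_{i+1}K_n\le2\varepsilon s$. So there is a $\zeta_n$ with $|\zeta_n|\le4\varepsilon s$ for which $d_{m+1}=0$, that is, $u_{m+1}=w_{n+1}$. With this choice, $|d_j|\le6\varepsilon s$ for all $j$.

Consider the points $tw_{n-1}+(1-t)w_{n+1}$. Let $U_n$ be the open $7\varepsilon s$-neighborhood of those with $t\in[T_i,1]$. Let $V_n$ be the open $7\varepsilon s$-neighborhood of those with $t\in[0,T_{i+1}]$. Then $u_j\in U_n$ for $j\le i$ and $u_j\in V_n$ for $j>i$. In particular $w_{n-1}\in U_n$ and $w_{n+1}\in V_n$.

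\emph{The affine pieces.} Put $k_n(v)=K_n(1-\ip{w_{n+1}}{v})$, and define
\[
\begin{array}{lll}
n\text{ odd:}&X_n\times Y_n=V_n\times U_{n+1},&A_n=s/4-k_n(x)-\ip{\zeta_{n+1}}{y},\\[2pt]
n\text{ even:}&X_n\times Y_n=U_{n+1}\times V_n,&A_n=k_n(y)-s/4+\ip{\zeta_{n+1}}{x}.
\end{array}
\]
The queries $j\le i$ of turn $n$ lie in $X_{n-1}\times Y_{n-1}$, and the queries $j>i$ lie in $X_n\times Y_n$. The gradients of $A_{n-1}$ and $A_n$ produce exactly the prescribed $\xi_j$.

It remains to verify \eqref{eq:margin}. By \eqref{eq:K} and $s\le\Lambda$, we may take $G^2=16\varepsilon^2\Lambda s$. A margin of $s/4$ is therefore enough. On the sets above, each term involving a $\zeta$ has absolute value at most $5\varepsilon s$. Moving a distance $7\varepsilon s$ changes $k_n$ by at most $\varepsilon s$. For $l$ of the same parity as $n$, we have:
\begin{enumerate}
\item[(i)] $k_n\ge-\varepsilon s$ on $U_l$, because all chords lie in the unit disk.
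\item[(ii)] $k_n\le3\varepsilon s$ on $V_n$, because $k_n=K_n\gamma t$ on chord $n$ and $K_n\gamma T_{i+1}\le2\varepsilon s$.
\item[(iii)] $k_n\ge(1-\varepsilon)s$ on $U_l$ if $l\ne n+2$. For $l=n$, use $K_n\gamma T_i=s$. Otherwise neither endpoint of chord $l$ is $w_{n+1}$, so $k_n\ge K_n\gamma\ge s$ on that chord.
\item[(iv)] $k_n\ge(1-3\varepsilon)s$ on $V_l$ if $l\ne n$. Indeed, the chord points defining $V_l$ put weight at least $1-r$ on $w_{l+1}\ne w_{n+1}$.
\end{enumerate}
Let $j\ne l$ and $(x,y)\in X_j\times Y_l$. Up to an error of at most $10\varepsilon s$, the difference $A_j-A_l$ equals
\[
\begin{array}{lll}
j\text{ odd},\ l\text{ even:}&s/2-k_j(x)-k_l(y)\ge s/2-6\varepsilon s&\text{by (ii)},\\
j\text{ even},\ l\text{ odd:}&k_j(y)+k_l(x)-s/2\ge s/2-2\varepsilon s&\text{by (i), (iii)},\\
j,l\text{ odd:}&k_l(x)-k_j(x)\ge s-6\varepsilon s&\text{by (ii), (iv)},\\
j,l\text{ even:}&k_j(y)-k_l(y)\ge s-6\varepsilon s&\text{by (ii), (iv)}.
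\end{array}
\]
In the second row, $y\in U_{l+1}$ and $x\in U_{j+1}$. Property (iii) applies to at least one of the two terms, because $l=j+1$ and $j=l+1$ cannot both hold modulo $2N$. In all cases $A_j-A_l\ge s/2-16\varepsilon s\ge s/4$.

Lemma~\ref{lem:interp} now provides $\varphi$. Convolve it with a smooth probability density of sufficiently small support. This preserves convexity-concavity and the Lipschitz constant. It also preserves the gradients at the finitely many queries, since the sets $X_n\times Y_n$ are open.
\end{proof}

\textbf{Arbitrary schedules.} By scaling, assume $L=1$. Put $h=\kappa^{-1/(4m)}$, so that $\mu=h^{4m}$. We prove that $\rho\ge1-2\cdot10^4\mu h$. Define
\[
P(a)=\prod_i(1-\alpha_ia),\qquad Q(a)=\prod_i(1-\beta_ia),\qquad H_x=\sum_i\alpha_i,\qquad H_y=\sum_i\beta_i .
\]
Let $H_-$ and $H_+$ be the smaller and the larger of $H_x,H_y$. The decoupled quadratics $\frac a2(x^2-y^2)$ show that
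\begin{equation}\label{eq:decoupled}
\rho\ge\max\{|P(a)|,|Q(a)|\}\qquad\text{for all }a\in[\mu,1].
\end{equation}

\emph{Every schedule has $\rho\ge1-2\mu$.} Write $P=P(\mu)$ and $Q=Q(\mu)$. By \eqref{eq:decoupled}, we may assume $|P|,|Q|<1-2\mu$. On $\frac\mu2x^2+xy-\frac\mu2y^2$, a round is the linear map
\[
x^+=Px-\hat\alpha y,\qquad y^+=Qy+\hat\beta x^+,\qquad\text{where }\hat\alpha=\frac{1-P}\mu>2,\quad\hat\beta=\frac{1-Q}\mu>2 .
\]
Its characteristic polynomial takes the value $(1+P)(1+Q)-\hat\alpha\hat\beta<0$ at $-1$. So it has an eigenvalue below $-1$, and $\rho>1$. This proves the claim, and with it the theorem when $h\ge10^{-4}$. From now on assume $h<10^{-4}$.

\emph{Small and very large steps.} If $H_-<800h$, then \eqref{eq:decoupled} gives $\rho\ge1-\mu H_-\ge1-800\mu h$. If $|P(a)|$ or $|Q(a)|$ exceeds $1$ for some $a\in[\frac12,1]$, then $\rho>1$. Otherwise we use Bernstein's growth inequality: a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^m$ at every $w\in\mathbb C$. With $w=4a-3$, this gives $|P(a)|,|Q(a)|\le15^m$ for $|a|=1$. Cauchy's estimate then bounds $H_x=|P'(0)|$ and $H_y=|Q'(0)|$ by $15^m$. We are left with the case
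\[
800h\le H_-\le H_+\le15^m .
\]

\emph{The remaining schedules cycle.} Put
\[
H=\sqrt{H_xH_y},\qquad\bar H=\min\{H,1\},\qquad\Lambda=\tfrac12\min\{H_-,1\},\qquad\nu=\mu H_+ .
\]
Choose $N\ge3$ with $b=2\sin(\pi/N)\in[\bar H/4,\bar H/2]$. This is possible because consecutive values of $b$ differ by a factor less than $2$. We claim that $\nu/\Lambda\le(\bar H/400)^{4m}$. If $H\le1$, then
\[
\nu/\Lambda=2h^{4m}(H/H_-)^2\le2(hH/H_-)^{4m}\le(H/400)^{4m}.
\]
If $H>1$, then $\Lambda\ge h/2$ gives
\[
\nu/\Lambda\le2h^{4m-1}15^m\le(30h^3)^m\le400^{-4m}.
\]
So Proposition~\ref{prop:cycle} applies to the step sizes $\alpha_i/H_x$ and $\beta_i/H_y$, and yields a function $g$. Let
\[
f(x,y)=g\big(x/\sqrt{H_x},\ y/\sqrt{H_y}\big).
\]
Its strong convexity and strong concavity constants are at least $\nu/H_+=\mu$. Its Lipschitz constants satisfy $L_x,L_y\le(\nu+\Lambda)/H_-\le1$ and $L_{xy}\le(b+\Lambda)/H\le1$. Thus $f\in\mathcal F(\mu,1)$. The change of variables turns the original schedule on $f$ into the normalized schedule on $g$. The original schedule therefore has a nonconstant periodic orbit, and $\rho\ge1$. \qed

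\end{document}
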